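# Limited Forecast Equilibria Need Not Settle as Foresight Grows

Claude

*Autonomous unpublished manuscript*

We study limited forecast equilibria of undiscounted repeated alternate-move games as the lengths of foresight $n_1,n_2$ grow. For every set of integers decidable in linear space, we construct an open set of games with the following property. When $n_1$ is odd and $n_2$ is large, the equilibrium is unique up to a time shift, its cycle is exponentially long, and both players earn about 1 if $\lceil n_2/4\rceil$ belongs to the set and about 0 otherwise. With rational payoffs, no other sets can arise in this way. Hence hyperstable solutions fail to exist on an open set of games, and the outcome under long foresight is not computable. We also give a learning process with endogenous foresight that settles if and only if a cyclical hyperstable solution exists. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

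## 1. INTRODUCTION

A theory of limited foresight has a parameter that is hard to observe, namely how far ahead the players look. It therefore matters whether its predictions stop depending on that parameter once it is large.

Jéhiel (1995) raised this question for undiscounted repeated alternate-move games. In an $(n_1,n_2)$-solution, player $i$ correctly forecasts the next $n_i$ moves and maximizes his payoff over that horizon. Solutions exist, and their cycles obey a bound that is exponential in the lengths of foresight. A profile that is a solution for all long horizons is called *hyperstable*, and Jéhiel proved that generic $2\times2$ games have one. Jéhiel (1998) showed how solutions can be learned when the horizons are fixed. He closed by conjecturing that hyperstable solutions, where they exist, emerge when players gradually extend their foresight.

Our main result is that in larger undiscounted games almost any dependence on foresight is possible. Take any set $H$ of integers such that membership of $\ell$ can be decided with $O(\ell)$ memory, for instance the primes. We construct an open set of games in which, for odd $n_1$ and large $n_2$, the solution is unique up to a shift, and both players do well exactly when $\lceil n_2/4\rceil\in H$. The same games serve for all horizons. For games with rational payoffs, the memory condition is also necessary.

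Three conclusions follow. First, generic existence of hyperstable solutions does not extend from $2\times2$ games to all games. Second, Jéhiel's bound on cycles is tight up to the constant in the exponent, even for the shortest cycle. Third, predicting equilibrium payoffs is PSPACE-complete at given horizons, and no algorithm predicts them for long horizons.

We then return to the conjecture. We specify a process, running within a single play of the game, in which a player extends his foresight whenever his forecasts have been confirmed. It reaches a hyperstable solution almost surely whenever a cyclical one exists, with or without discounting. For this process the conjecture is therefore correct, but its premise can fail robustly.

Several other lines of work are related. Jéhiel (2001) shows that limited foresight can sharply restrict outcomes in the repeated prisoner's dilemma. Zinkevich *et al.* (2005) show that backward induction in Markov games can cycle. Salizzoni *et al.* (2026) show that extending the horizon may fail to stabilize a receding-horizon linear-quadratic game. Balaji *et al.* (2019) prove hardness results for finite-horizon value iteration. In these last three papers the agents solve a game with a fixed last date. Here each future decision maker has a later last date than the current one, which creates a problem of consistent planning (Strotz, 1955), and our construction rests on that difference. In spirit, the result resembles the indeterminacy theorem of Boldrin and Montrucchio (1986).

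Some ingredients are borrowed. Simulating a Turing machine with a queue goes back to Post (1943) and Shepherdson and Sturgis (1963). Linear space appears in a similar role in Jeandel and Vanier's (2015) description of the periods of tilings. The learning process follows the hypothesis testing approach of Foster and Young (2003); see also Germano and Lugosi (2007) and Wang and Wu (2026). The main new step is to implement a queue in a bimatrix game, robustly to payoff perturbations and with no unintended solution.

Sections 2 and 3 give the model and the solution concept. Section 4 states the main results, and Section 5 treats learning. Section 6 discusses the assumptions and Section 7 concludes. Proofs are in the Appendix.

## 2. THE MODEL

There are two players, with finite action sets $A_1,A_2$ and payoff functions $u_i:A_1\times A_2\to\mathbb R$. We call the actions of player 1 *rows* and those of player 2 *columns*. Player 1 moves in odd periods and player 2 in even periods. An action stays in place until its owner moves again, and in each period payoffs are given by the pair of actions in place.

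A *round* consists of a move of player 1 and the *answer* of player 2. If a round starts at column $b$, and row $a$ is chosen and answered by $b'$, then player $i$ receives $u_i(a,b)$ and then $u_i(a,b')$.

Some column is in place before the first move. (In Jéhiel's formulation the first period carries no payoff. This affects only the opening move.) Player $i$ has a discount factor $\delta_i\in(0,1]$, and the game is *undiscounted* if $\delta_1=\delta_2=1$. For given action sets, games are identified with points of $\mathbb R^{2|A_1||A_2|}$.

## 3. SOLUTIONS AND HYPERSTABILITY

A *profile* $\sigma$ prescribes, for each period, the mover's action as a function of the other player's last action. If the mover deviates once and $\sigma$ is followed afterwards, a definite sequence of moves results. A correct forecast is an initial segment of that sequence.

**DEFINITION 1** (Jéhiel, 1995, 1998). A profile $\sigma$ is an *$(n_1,n_2)$-solution* if, in every period and after every last action, the action prescribed to the mover $i$ maximizes his discounted payoff over the current period and the next $n_i$ periods, given that later moves follow $\sigma$. It is *strict* if all these maximizers are unique.

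A profile is *cyclical* if its prescriptions repeat every $p$ rounds for some $p$. The least such $p$ is its *cycle*.

Cyclical solutions always exist. With a fixed tie-breaking rule, the prescriptions of a round are a function of those of the next $\max(n_1,n_2)$ rounds. This defines a map of a finite set into itself, and any periodic orbit of that map is a solution.

Deleting initial rounds from a solution gives another solution. We say that the solution is *unique up to a shift* if all solutions are obtained in this way from a single cyclical one.

**DEFINITION 2** (Jéhiel, 1995). A profile is *hyperstable* if it is an $(n_1,n_2)$-solution for all sufficiently large $n_1$ and $n_2$.

## 4. THE EFFECT OF LONGER FORESIGHT

### 4.1. *The Results*

A set $H$ of positive integers is *decidable in linear space* if a deterministic Turing machine decides whether $\ell\in H$ using $O(\ell)$ cells. The bound is linear in $\ell$ itself, not in its number of digits, so this class is very large.

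**PROPOSITION 1.** *Let $H$ be decidable in linear space and let $\varepsilon>0$ be rational. There are a number $\ell_0$ and a nonempty open set of undiscounted games with $|A_2|=3$ such that the following holds in each of these games, for every odd $n_1$ and every $n_2\ge2$. Write $\ell=\lceil n_2/4\rceil$.*

*(i) The $(n_1,n_2)$-solution is strict and unique up to a shift.*

*(ii) Its cycle is at least $|A_1|^{n_2/13}$.*

*(iii) If $\ell\ge\ell_0$, each player's long-run average payoff is within $\varepsilon$ of 1 when $\ell\in H$, and within $\varepsilon$ of 0 when $\ell\notin H$.*

*A member of the set with rational payoffs can be computed from $\varepsilon$ and a machine deciding $H$ in linear space.*

For comparison, the upper bound on cycles reported in Jéhiel (1998, footnote 6) is $\max_i|A_i|^{\max(n_1,n_2)+1}$.

The restriction on $H$ is exactly the right one.

**PROPOSITION 2.** *Consider an undiscounted game with rational payoffs. Suppose that for each large $\ell$, the long-run average payoff of player 1 is either above $2/3$ in all $(4\ell-1,4\ell-1)$-solutions or below $1/3$ in all of them, whatever the initial column. Then the set of $\ell$ for which the first case occurs is decidable in linear space.*

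**COROLLARY 1.** *There is a nonempty open set of undiscounted games with no hyperstable solution.*

**COROLLARY 2.** *Consider undiscounted games with rational payoffs. Call an odd $n$ high (resp. low) if the $(n,n)$-solution is unique up to a shift and gives both players long-run average payoffs within $1/4$ of 1 (resp. 0).*

*(i) Given a game and an odd $n$ in unary that is either high or low, deciding which is PSPACE-complete.*

*(ii) No algorithm distinguishes the games in which all large odd $n$ are high from those in which all large odd $n$ are low.*

### 4.2. *The Two Steps of the Construction*

We use an intermediate device with a single delay.

**DEFINITION 3.** A *delay machine* consists of a finite set $\Sigma$ of symbols, an initial symbol, a set of *good* symbols that excludes the initial one, and a map $F:\Sigma\times(\Sigma\cup\{\varnothing\})\to\Sigma\cup\{\text{stop}\}$. An *$\ell$-run* is generated by
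$$s_{j+1}=F(s_j,s_{j-\ell}),\qquad j\ge0,$$
until $F$ returns stop. In the *standard* run, $s_0$ is the initial symbol and $s_j=\varnothing$ for $j<0$. In a *free* run, $s_{-\ell},\dots,s_0$ are arbitrary elements of $\Sigma$.

**LEMMA 1.** *Let $H$ be decidable in linear space. There is a constant $\gamma$ such that, for every integer $D\ge2\gamma$, some delay machine with at most $16D\gamma(\gamma+1)^2$ symbols has the following properties for all $\ell\ge1$.*

*(a) Every free $\ell$-run stops.*

*(b) The standard $\ell$-run stops after exactly $(\ell+1)(D^\ell+1)$ symbols.*

*(c) The share of good symbols in the standard run is 0 if $\ell\notin H$, and at least $1-3\gamma2^{-\ell}$ if $\ell\in H$.*

**LEMMA 2.** *Take a delay machine with $W$ symbols all of whose free runs stop, and let $0<\varepsilon<1$. There is a nonempty open set of undiscounted games with three columns and $O(W^3/\varepsilon^2)$ rows with the following property. Let $n_1$ be odd, let $n_2\ge2$, and suppose that the standard $\lceil n_2/4\rceil$-run stops after $N$ symbols. Then the solution is strict and unique up to a shift, and its cycle is $2N+1$. Each player's long-run average payoff is within $\varepsilon+O(W/N)$ of the share of good symbols in that run. The implied constants are absolute.*

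The idea behind Lemma 2 is as follows. Call the columns $L$, $R$ and $T$. Play normally alternates between $L$ and $R$, so the two paths that start from these columns never meet. The row used to leave $L$ represents a symbol $s$ and pays player 2 an amount $c_s$. When he compares $L$ with $R$, he computes an alternating sum of these amounts over his horizon. Each symbol is used in two consecutive rounds, so the sum cancels except at its two ends. His answers thus reveal the symbol at the far end of his horizon. The cancellation holds cell by cell, which is why small payoff changes do no harm however long the horizon is.

Column $T$ is almost never played, and its value to player 2 serves as a memory. The rows that player 1 can use to leave $T$ act as tests: each is attractive only if player 2's comparisons fall in a certain region. The row that is chosen determines the value of $T$ one round earlier. The machine therefore runs backward in time.

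The difficulty is to exclude other solutions. Any column can be reached from any other, and costly deviations can sustain one another across successive horizons. We arrange that any irregularity makes $T$ so valuable to player 2 that he answers every row by $T$. All paths then merge, the more distant future becomes irrelevant, and the machine restarts.

### 4.3. *An Example*

Suppose player 2 foresees five rounds, and the amounts ahead of him are $5,5,2,2,7,7,\dots$. His comparison of $L$ with $R$ yields $5-5+2-2+7=7$, the last amount that he can see. Now let the amount 3 be used in the two preceding rounds. One round earlier the comparison yields $3-5+5-2+2=3$. Two rounds earlier it yields $3-3+5-5+2=2$. The amounts come back one after the other, with a delay set by his foresight.

## 5. LEARNING WITH ENDOGENOUS FORESIGHT

In this section discount factors in $(0,1]$ are arbitrary. Neither player needs to know the other's payoffs or foresight.

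*Theories.* A *theory* is a cyclical profile. Play is divided into stages, and stage $k$ lasts $k^5$ rounds. During stage $k$, player $i$ has a length of foresight $n_i\ge1$ and holds a theory with cycle at most $k$. Initial values are arbitrary. He also has a prior $\mu_i$ with full support on the countable set of theories.

*Behavior.* At each move in stage $k$, he trembles with probability $k^{-2}$, independently of everything else, and then picks an action uniformly at random. Otherwise he maximizes his payoff over his horizon, forecasting later moves with his theory. He breaks ties in favor of the action his theory prescribes, and then by a fixed order. This defines his *intended* strategy for the stage.

*Testing.* A *situation* specifies an integer $p\le k^2$, the number of the round modulo $p$, the mover, and the last action. A theory is *refuted* in stage $k$ if, at five successive occurrences of some situation, the observed action differs from the one the theory prescribes.

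*Revision.* A player whose theory is not refuted keeps it and raises $n_i$ by one. A player whose theory is refuted leaves $n_i$ unchanged. With probability $1/2$ he adopts an unrefuted theory with cycle at most $k$, if there is one. In all other cases he draws a theory from $\mu_i$, conditional on its cycle being at most $k+1$. The players' draws are independent.

**PROPOSITION 3.** *If the game has a cyclical hyperstable solution, then almost surely there is a stage from which both players hold the same theory and are never refuted. That theory is hyperstable and coincides with their intended strategies. If the game has no cyclical hyperstable solution, then almost surely refutations never cease.*

By Jéhiel (1995), the process settles in generic undiscounted $2\times2$ games. It never settles in the games of Proposition 1.

## 6. DISCUSSION

### 6.1. *On Discounting*

Fix $n_1$ and $n_2$ as in Proposition 1. Definition 1 then involves only finitely many different comparisons. So for discount factors close enough to 1, every solution of the discounted game is a solution of the undiscounted game, and strict solutions of the undiscounted game remain solutions. The conclusions for these horizons, including the long cycle, therefore carry over to patient players. We make no claim about long horizons at a fixed discount factor below 1.

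### 6.2. *On the Supports of Beliefs*

The learning theorem of Jéhiel (1998) assumes that the players entertain all cyclical forecasting rules up to an exponential length. One might hope that short cycles would suffice. In the games of Proposition 1 they do not. Player 1's equilibrium forecast is that every row will be answered by $T$ in exactly one round per cycle. Every forecasting rule of his that is associated with a solution therefore has an exponentially long cycle.

### 6.3. *On the Parity of the Horizon*

An odd $n_1$ means that player 1's horizon ends with a complete round. This is used only in Step 1 of the proof of Lemma 2. For even $n_1$ the same profile is still a strict solution, but we have not shown that it is the only one. Corollary 1 is unaffected, since a hyperstable solution must be a solution at large odd $n_1$.

## 7. CONCLUSION

Without discounting, longer foresight need not bring limited forecast equilibria closer to any particular outcome. What lies at the end of the horizon can govern play on an open set of games, and the possible patterns of high and low payoffs are those decidable in linear space. When a cyclical hyperstable solution does exist, players who extend their foresight can learn one. Our games give player 1 many actions, and it would be useful to know which economically natural classes of games, beyond the $2\times2$ case, have hyperstable solutions.

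## APPENDIX

### Proof of Lemma 1

A symbol has a *clock part* and a *work part*. In the equation $s_{j+1}=F(s_j,s_{j-\ell})$, call $s_{j+1}$ *new*, $s_j$ *previous* and $s_{j-\ell}$ *old*. The old symbol lies $\ell+1$ positions before the new one.

*The clock part* consists of a marker bit, a color bit, a digit in base $D$ and a carry bit. The initial symbol is marked, with color, digit and carry 0. There are three rules.

1. If the old symbol is $\varnothing$, the new one is unmarked, with the previous color and with digit and carry 0.
2. If the old symbol is marked, the machine stops if the previous carry is 1. Otherwise the new symbol is marked, with the opposite of the previous color, digit 0 and carry 1.
3. If the old symbol is unmarked, the machine stops if its color equals the previous color. Otherwise the new symbol is unmarked and has the previous color. Its digit and carry are obtained by adding the previous carry to the old digit.

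In a free run, markers repeat with period $\ell+1$. If there is none, the color is constant from $s_0$ on, and rule 3 stops the run. If there is one, the number written between two consecutive markers increases by one every $\ell+1$ steps. It eventually overflows, and rule 2 stops the run. (Adjacent markers stop it at once.) This proves (a).

In the standard run, each block of $\ell+1$ symbols consists of one marker and $\ell$ digits, and successive blocks have opposite colors. The blocks display $0,1,\dots,D^\ell-1$, and the next block overflows. This proves (b).

*The work part.* By tape compression, there is a one-tape machine that starts on $\ell+1$ blank cells between end markers, never leaves them, and decides whether $\ell\in H$. Write its configurations with an alphabet of $\gamma$ letters, including an end marker $\#$ and letters that carry the head and its state. One step then replaces each letter by a function $g$ of that letter and its two neighbors. We let $g$ leave $\#$ and halting configurations unchanged.

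The work part of $s_j$ holds a letter $z_j$, the two most recently read old letters (possibly $\varnothing$), and a verdict bit. Put $z_0=\#$ and
$$z_{j+1}=g(z_{j-\ell-2},z_{j-\ell-1},z_{j-\ell}).$$
The first two arguments are stored in the previous symbol, and the third is in the old one. When the middle argument is $\varnothing$, write instead the initial head letter if $z_j=\#$, and a blank otherwise. In the standard run, the letters then list the successive configurations, separated by $\#$. The work part never causes a stop.

The verdict bit starts at 0 and becomes 1 for good once an accepting letter has been written. Symbols with verdict 1 are good. The Turing machine halts within $\gamma^{\ell+1}$ steps. So if $\ell\in H$, at most $(\ell+2)(\gamma^{\ell+1}+1)$ symbols are not good. Together with (b) and $D\ge2\gamma$, this gives (c). Q.E.D.

### Proof of Lemma 2

**The game.** Number the symbols $1,\dots,W$, with the initial symbol first and the good symbols last. Put
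$$\Theta=\lceil 2W/\varepsilon\rceil,\qquad B=10W(\Theta+1),\qquad K=1000.$$
Let $c_s=\Theta-W+s$ if $s$ is good and $c_s=s$ otherwise, and let $c_\varnothing=0$. The $c_s$ are increasing, and $c_s/\Theta$ is within $\varepsilon/2$ of the indicator that $s$ is good.

A *reading* is an integer in $[-\Theta,\Theta]$. A *memory state* is either $(s)$ or $(s,x)$, where $s$ is a symbol and $x$ a reading. We write $s(y)$ for the symbol of the memory state $y$. For readings $x,x'$ define
$$G(x,(s))=(s,x),\qquad G(x',(s,x))=(F(s,s'))\quad\text{if }x+c_s-x'=c_{s'}.$$
The second value is stop if there is no such $s'\in\Sigma\cup\{\varnothing\}$, or if $F$ returns stop.

Identify the memory states with distinct even integers in $[3B,4B]$, so that those of symbol $s+1$ lie below those of symbol $s$, and so that $(1)$ is identified with $4B$. For $s\ge2$, let $\theta_s$ be one plus the largest memory state of symbol $s$. Let $\theta_1=31B$.

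The payoffs against the columns $(L,R,T)$ are as follows. A number added to a vector is added to each entry.

| Row | Player 1 | Player 2 |
|---|---|---|
| $Q$ | $(-10,\ 10,\ -100K)$ | $(B,\ -B,\ -30B)$ |
| $P_s$ | $(10+c_s/\Theta,\ -10,\ -100K)$ | $(-B+c_s,\ B,\ B-\theta_s)$ |
| $C_{x,y}$ | $(-K+\rho_{x,y},\ -2K,\ -97K)$ | $g_{x,y}+(0,\ x-\frac12+\frac{y}{40B},\ x-y-\frac34)$ |
| $E^+$ | $(-K+1,\ -2K,\ -97K)$ | $50B+(0,\ \Theta+\frac12,\ -30B)$ |
| $E^-$ | $(-K,\ -K,\ -97K)$ | $50B+(0,\ -\Theta-\frac32,\ -30B)$ |
| $S$ | $(-K,\ -K,\ -94K)$ | $50B+(0,\ 0,\ 4B)$ |

There is a row $P_s$ for each symbol, and a row $C_{x,y}$ for each reading $x$ and memory state $y$. This gives $O(W^3/\varepsilon^2)$ rows.

The *ranks* $\rho_{x,y}$ are equally spaced in $(0,1)$ and ordered lexicographically: a larger $x$ ranks higher and, for equal $x$, a smaller $y$ ranks higher. The constant $g_{x,y}$ is defined by
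$$u_2(C_{x,y},T)+u_2(C_{x,y},L)=\begin{cases}G(x,y)&\text{if this is a memory state,}\\ 100B&\text{if }G(x,y)=\text{stop}.\end{cases}$$
We call $Q$ and the $P_s$ *tape rows*. The *alarm rows* are $E^+$, $E^-$, $S$, and the $C_{x,y}$ with $G(x,y)=\text{stop}$.

Consider any game whose entries are within $\eta$ of the table. Here $\eta>0$ is much smaller than $1/B$ and than the gaps between ranks, and it does not depend on $n_1$ or $n_2$. The sign $\approx$ means equality up to an absolute constant times $\eta$. Every estimate below involves a bounded number of entries, except for (3), where the errors will be shown to cancel.

**Notation.** Fix a solution. Let $V_i^t(b)$ be player $i$'s total payoff over the periods after round $t$ that he foresees in round $t$, if that round ends at column $b$. There are $n_1-1$ such periods for player 1 and $n_2$ for player 2. In round $t$:

- player 2 answers row $a$ by a column $a^*$ that maximizes $u_2(a,\cdot)+V_2^t(\cdot)$;
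- at column $b$, player 1 chooses a row $a$ that maximizes $u_1(a,b)+u_1(a,a^*)+V_1^t(a^*)$.

Put
$$X_t=V_2^t(L)-V_2^t(R),\qquad Y_t=V_2^t(T)-V_2^t(R),\qquad \xi_t=V_1^t(L)-V_1^t(R).$$

A round is a *reset* if every row is answered by $T$. In a reset, $S$ is player 1's unique best row at every column. The paths from $L$ and $R$ then earn the same payoffs in that round, up to $2\eta$, and all paths merge.

**Step 1: Column $T$ is entered only in resets.** Write $n_1=2q+1$, so that $V_1$ covers $q$ rounds. Player 1's payoffs lie in $[-100K,-94K]$ in column $T$ and in $[-2K,11]$ in the other columns, up to $\eta$.

Let $Z$ be the set of rounds that are not resets and in which some column leads to $T$. Suppose $t\in Z$, and let $b'\ne T$ be the answer to some row in round $t$. At some column, player 1 prefers a row answered by $T$ to a row answered by $b'$. Hence
$$V_1^t(T)-V_1^t(b')>85K.\tag{1}$$
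This is impossible if $q=0$, so let $q\ge1$.

Follow the two paths that start round $t+1$ at $T$ and at $b'$. At $b'$, player 1 could use the row that he uses at $T$. So over rounds $t+1,\dots,t+q+1$, the path from $b'$ pays him at least $91K$ more than the path from $T$. By (1), it pays him at least $176K$ more in round $t+q+1$ alone.

This requires that the path from $T$ has $T$ in place in both periods of that round, and that the other path has it in neither. In every other case the difference is at most $107K$. Consequently $t+q+1\in Z$, and $T$ leads to $T$ in that round. Also $t+q\in Z$, since in that round one path moves to $T$ and the other does not.

As $q$ and $q+1$ are coprime, $Z$ contains all late rounds, and $T$ leads to $T$ in all late rounds. Take a late $t$. The path from $T$ then stays at $T$. The path from $b'$ is not at $T$ in round $t+q+1$, so it never entered $T$. Thus $V_1^t(T)<V_1^t(b')$, which contradicts (1). Hence $Z$ is empty.

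**Step 2: Bounds and alarms.** Among all rows, $Q$ gives player 2 the strictly largest advantage of $L$ over $R$ and of $L$ over $T$. So if any row is answered by $L$, then $Q$ is. In the same way, if any row is answered by $R$, then $P_1$ is.

At $L$ or $R$, a tape row answered by $L$ or $R$ pays player 1 more than $-21$ in the round, and any other row pays him less than $-K$. By Step 1, only tape rows are therefore used at $L$ and $R$ outside resets. It follows that the paths from $L$ and $R$ differ in each period by at most $2B$ for player 2 and at most $21$ for player 1, up to $2\eta$.

We claim that in every round
$$|X_t|\le11B,\qquad|\xi_t|\le130.\tag{2}$$
This is clear if the two paths merge in round $t+1$. If they do not, then both $L$ and $R$ are answers in that round, which bounds $|X_{t+1}|$ by $2B+2\eta$. Each is also reached by an optimal tape row, which bounds $|\xi_{t+1}|$ by $43$. Passing from round $t+1$ to round $t$ changes the sign at most, adds two periods, and removes two. This gives (2). Removing two further periods shows that the difference for player 2 over $n_2-2$ periods is at most $16B$.

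Now suppose that round $t+1$ is not a reset, and let $a$ be the row used at $T$ in that round. For $b\in\{L,R\}$, the number $V_2^t(T)-V_2^t(b)$ is within $19B$ of $u_2(a,T)+u_2(a,a^*)$. This sum is at least $69B$ if $a$ is an alarm row, and at most $5B$ otherwise. No row gives another column an advantage over $T$ of more than $31B+2\eta$. Therefore:

- if $a$ is an alarm row, round $t$ is a reset;
- otherwise, none of $Q,P_1,E^+,E^-$ is answered by $T$ in round $t$.

**Step 3: Regular rounds.** Suppose that in some round $Y\approx y$ for a memory state $y$, and that $-\Theta-1\le X\le\Theta+0.6$.

No $P_s$ is answered by $L$, and $P_s$ is answered by $R$ exactly when $y<\theta_s$, that is, when $s\le s(y)$. Among these rows, $P_{s(y)}$ is player 1's unique best at $L$.

Up to errors of order $\eta$, the row $C_{x,y'}$ is answered by $L$ when it passes the two tests
$$X>x-\tfrac12+\tfrac{y'}{40B},\qquad X-Y>x-y'-\tfrac34.$$
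For $y'=y$, the first test implies the second with room to spare.

Let $C_{x,y'}$ be the highest-ranked of these rows that is answered by $L$, if there is one. If $y'>y$, then $C_{x,y}$ also passes and ranks higher. If $y'<y$, then $y'\le y-2$, and the second test gives $X>x+1.2$. Then $x<\Theta$, and $C_{x+1,y}$ passes and ranks higher. Hence $y'=y$. Moreover $x-0.5<X<x+0.7$, because $C_{x+1,y}$ fails or $x=\Theta$. In particular, if $X$ is $\approx$ a reading, then $x$ is that reading.

Call such a round *regular* if

- at $L$, player 1 uses $P_{s(y)}$, which is answered by $R$;
- at $R$, he uses $Q$, which is answered by $L$;
- at $T$, he uses this row $C_{x,y}$, which is answered by $L$.

The paths from $T$ and $R$ then merge, and $Q$ pays player 2 a total $\approx0$. So in the preceding round $Y\approx G(x,y)$, or $Y\approx100B$ if $G(x,y)=\text{stop}$.

Number a stretch of regular rounds *backward in time* by $\tau$. By the definition of $G$, the two kinds of memory state alternate, whatever the readings. We may therefore number the rounds so that rounds $2j$ and $2j+1$ use the same symbol $s_j$, with memory state $(s_j)$ in round $2j$. Put $m=\lceil n_2/2\rceil$ and $\ell=\lceil m/2\rceil=\lceil n_2/4\rceil$. If player 2's horizon lies within the stretch, then
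$$X_\tau\approx\sum_{h=1}^{m}(-1)^{h-1}c_{s_{\lfloor(\tau-h)/2\rfloor}}.\tag{3}$$

To see this, note that the paths from $L$ and $R$ exchange columns in every round. In the table, their payoffs differ by $\pm c_s$ in the first period of a round and by 0 in the second. In the two rounds that share a symbol, the two paths use the same four cells. These rounds therefore cancel *exactly*, even in the perturbed game. Only a bounded number of cells remain at the ends of the horizon, which proves (3). The same cancellation gives $|\xi_\tau|\le2$.

Evaluating (3) gives
$$(X_{2j},X_{2j+1})\approx\begin{cases}(0,\ c_{s_j}-c_{s_{j-\ell}})&\text{if }m=2\ell,\\ (c_{s_{j-\ell}},\ c_{s_j})&\text{if }m=2\ell-1.\end{cases}$$
These values are readings. In both cases $X_{2j}+c_{s_j}-X_{2j+1}\approx c_{s_{j-\ell}}$. Hence
$$s_{j+1}=F(s_j,s_{j-\ell}).\tag{4}$$

All of this remains true if a horizon extends past a reset at $\tau=-1$, provided we put $s_j=\varnothing$ for $j<0$. The reason is that the reset contributes $\approx0$ to the difference between the two paths, and later rounds contribute nothing.

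**Step 4: Resets occur infinitely often.** Suppose not, and consider late rounds only. By Step 2, no alarm row is used at $T$, and none of $Q,P_1,E^\pm$ is answered by $T$.

At $T$, the row $E^-$ pays player 1 about $-98K$ in the round. A tape row, or a row $C_{x,y}$ answered by $R$, pays at most about $-99K$. By (2) and Step 1, the row used at $T$ must be some $C_{x,y}$ answered by $L$. Its first test gives $X\ge-\Theta-1$. The row $E^+$ would be better if it were answered by $L$. So it is answered by $R$, which gives $X\le\Theta+0.6$.

For such $X$, the row $Q$ is answered by $L$, and no $P_s$ is. Player 1 cannot use $Q$ at $L$ and some $P_s$ at $R$, because adding his two optimality conditions would give
$$u_1(Q,L)+u_1(P_s,R)\ge u_1(P_s,L)+u_1(Q,R),$$
which is false. If he uses $Q$ at both columns, the paths merge and $X\approx2B$ in the preceding round. If he uses rows $P_s$ at both, the paths merge and $X\approx c_s-2B$ in the preceding round, for some $s$. Both values lie outside the range just found. So he uses some $P_s$ at $L$ and $Q$ at $R$.

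Thus $T$ and $R$ lead to $L$ in every late round, and $Y$ is always $\approx$ a memory state. By Step 3, all late rounds are regular. Going backward from arbitrarily late rounds, (4) produces arbitrarily long free $\ell$-runs. There are only finitely many free $\ell$-runs and all of them stop, so this is a contradiction.

**Step 5: A reset determines all earlier rounds.** Let $\tau=-1$ be a reset, with time still numbered backward. From the payoffs of $S$ we get $X_0\approx0$, $\xi_0\approx0$, $V_1(T)\le V_1(R)$, and $Y_0\approx4B$, which is the memory state $(1)$.

Suppose that in some round $Y$ is $\approx$ a memory state, $X$ is $\approx$ a reading, $|\xi|\le2$, and $V_1(T)\le V_1(R)$.

All answers are then strict. The rows $Q$ and $E^-$ are answered by $L$, $E^+$ by $R$, and $S$ by $T$. The rows $P_s$ are answered as in Step 3, and $Y$ is not close to any $\theta_s$. For each $C_{x,y}$, the three differences between player 2's entries in the table are at distance at least $1/4$ from the integers.

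Player 1 strictly avoids rows answered by $T$, because of the extra period in column $T$ and because $V_1(T)\le V_1(R)$. At $L$ and $R$, changing columns by a tape row pays him about 0 or more, and any other choice pays at most about $-20$. At $T$, the highest-ranked $C_{x,y}$ answered by $L$ is strictly best. So the round is regular, and all its prescriptions are unique.

By Step 3, the hypotheses on $X$, $Y$ and $\xi$ hold again in the preceding round, unless $G$ has returned stop. The inequality $V_1(T)\le V_1(R)$ also holds again, since the two paths merge and leaving $T$ is more costly.

By induction and (4), rounds $0,\dots,2N-1$ are regular and carry the standard run $s_0,\dots,s_{N-1}$. In round $2N$ we have $Y\approx100B$ and $|X|\le\Theta+1$, so every row is strictly answered by $T$. This round is a reset, and the pattern repeats.

Solutions exist, and by Step 4 every solution has arbitrarily late resets. So the solution is strict and unique up to a shift, and its cycle is $2N+1$. The verification in this step does not use the parity of $n_1$, which justifies the remark in Section 6.3.

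**Payoffs.** Over one cycle, play uses $S$ once, one alarm row, $Q$ in $N-1$ rounds, and each $P_{s_j}$ once. Multiply player 1's payoffs by 4 and player 2's by $4/\Theta$, which does not change the solutions. Both long-run averages are then
$$\frac1N\sum_{j<N}\frac{c_{s_j}}{\Theta}+O(W/N)+O(\eta).$$
For small $\eta$, this is within $\varepsilon+O(W/N)$ of the share of good symbols. Q.E.D.

### Proof of Proposition 1

We may assume $\varepsilon<1$. Apply Lemma 2, with $\varepsilon/2$, to the machine of Lemma 1. This gives (i) and (iii). For fixed $H$ and $\varepsilon$ we have $W=O(D)$, so $|A_1|=O(D^3)$. Choose $D$ so large that $|A_1|\le D^{13/4}$. The cycle then exceeds $D^\ell\ge|A_1|^{n_2/13}$. All the constructions are explicit, and the table has rational entries. Q.E.D.

### Proof of Proposition 2

Use the backward map of Section 3. Its state is a block of $O(\ell)$ rounds of prescriptions. A state therefore takes $O(\ell)$ bits, and the number of states is some $\Lambda=2^{O(\ell)}$. The map can be evaluated in space $O(\ell)$.

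Iterate it $\Lambda$ times, which reaches a periodic orbit and hence a solution. Then iterate it $C\Lambda$ more times, keeping for each column the total payoff of player 1 over the rounds added in this second phase. These totals and the counters take $O(\ell)$ bits.

Play under this solution is eventually periodic, with preperiod and period at most $|A_2|\Lambda$ rounds. So for a constant $C$ that depends only on the game, the computed average is within $1/6$ of the long-run average. Comparing it with $1/2$ decides the question for all large $\ell$. Q.E.D.

### Proof of Corollary 1

In a game of Proposition 1, a hyperstable solution would be cyclical, with cycle at least $|A_1|^{n_2/13}$ for every large $n_2$. This is impossible. Q.E.D.

### Proof of Corollary 2

(i) The procedure of Proposition 2 uses polynomial space when the game is part of the input.

For hardness, take a language decidable in polynomial space and an input $v$. Build a machine with polynomially many states that writes $v$ on its $\ell+1$ cells and runs the decision procedure, rejecting if it runs out of room. In Lemma 1, $\gamma$ is then polynomial in $|v|$. With $D=2\gamma$ and $\varepsilon=1/8$, the game of Lemma 2 can be written down in polynomial time. The remaining errors in the two lemmas are at most a polynomial in $|v|$ times $2^{-\ell}$. So for a polynomially large $\ell$, the horizon $n=4\ell-1$ is high if $v$ is in the language, and low otherwise.

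(ii) Given a Turing machine, let $H$ be the set of $\ell$ such that it halts within $\ell$ steps. Apply Proposition 1 with $\varepsilon=1/4$. All large odd $n$ are high if the machine halts, and all are low if it does not. Q.E.D.

### Proof of Proposition 3

*Tests are eventually accurate.* Call stage $k$ *accurate* if every situation has five successive occurrences without a tremble, and no situation has five successive occurrences with a tremble.

Each player's intended strategy repeats with a period at most $k$. So if a theory with cycle at most $k$ differs from the intended profile, it differs from it at every occurrence of some situation. In an accurate stage, such a theory is therefore refuted exactly when it differs from the intended profile.

There are $O(k^4)$ situations, and each has at least $k^3-2$ opportunities to occur. At each opportunity, a tremble at the preceding move produces it with probability at least $k^{-2}/\max_i|A_i|$. The probability that it occurs fewer than 20 times is thus exponentially small in $k$.

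Trembles at successive occurrences are independent. So the probability that each of the first four groups of five occurrences contains a tremble is at most $(5k^{-2})^4$. Finally, for each $p$ and each period, five successive trembles start there with probability at most $k^{-10}$.

Given any past, stage $k$ is therefore inaccurate with probability $O(k^{-3})$. Almost surely all late stages are accurate.

*If refutations cease, the theory is hyperstable.* In that event both theories eventually equal the intended profile, and each $n_i$ runs through all large integers. Player $i$'s part of the common theory is then optimal at every large $n_i$. His condition in Definition 1 does not involve the other player's foresight, so the theory is hyperstable. This proves the last assertion of the proposition.

Now let $\sigma^*$ be a cyclical hyperstable solution. At late stages, a refuted player $i$ draws any fixed theory $\theta$ with probability at least $\mu_i(\theta)/2$. We use the conditional Borel–Cantelli lemma repeatedly.

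*Both lengths of foresight tend to infinity.* Suppose that $n_i$ is eventually constant, so that player $i$ is refuted at every late stage. By countability we may fix its final value, and likewise the other objects chosen below. Let $j$ be the other player.

If $n_j$ is also eventually constant, then infinitely often both players draw the same fixed cyclical $(n_1,n_2)$-solution. They then intend to follow it and are not refuted, a contradiction.

If $n_j\to\infty$, then player $j$ intends some fixed cyclical strategy $\pi_j$ in infinitely many stages. This is $\sigma_j^*$ if he is refuted infinitely often, and his part of his final theory otherwise. Apply the backward map of Section 3 with $\pi_j$ held fixed and its phase added to the state. This gives a cyclical profile $(\pi_i,\pi_j)$ that satisfies player $i$'s condition in Definition 1. Since the draws are independent, player $i$ holds this theory in infinitely many of those stages. He is then not refuted, again a contradiction.

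*Refutations cease.* Let $\mathcal E$ be this event. Let $\mathcal F_k$ be the information at the end of stage $k$, before revisions. Suppose that $k$ is large, that stage $k$ was accurate, and that both $n_i$ exceed the threshold beyond which $\sigma^*$ is a solution. Put $c=\mu_1(\sigma^*)\mu_2(\sigma^*)/4$.

If both players have been refuted, then with probability at least $c$ both draw $\sigma^*$. They keep it forever unless a later stage is inaccurate.

If at most one has been refuted, then with probability at least $1/2$ they next hold the same theory. They apply the same test, so either they keep it forever or they are refuted together, which is the previous case.

Hence $\Pr(\mathcal E\mid\mathcal F_k)\ge c/2-O(k^{-2})$ for all large $k$, almost surely. By Lévy's zero–one law, this conditional probability converges to the indicator of $\mathcal E$. So $\mathcal E$ has probability 1. Q.E.D.
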